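\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Secure network computation of vector linear functions: an overlapping-cut bound and cases where it is tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
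\maketitle

\begin{abstract}
We study the zero-error computation of a vector linear target function over a directed acyclic network, when a vector linear security function must be hidden from a wiretapper who reads any $r$ edges. We prove an upper bound on the secure computing capacity that uses several overlapping cuts at once. It holds for all networks and all codes, implies both upper bounds of Xu, Chen and Ge, and can be zero when those bounds are arbitrarily large. We then show that it equals the capacity, for every $r$ and every finite field, in three settings. The first is every three-layer multi-edge tree with arbitrary vector linear target and security functions; the depth is unrestricted if the target function determines the security function. The second is every three-layer network, when the target is the sum and all source messages are protected. The third is every network, when the target is the sum and one partial sum or two complementary partial sums are protected. This includes source security for two sources. Linear codes attain all these capacities. With four layers, and over sufficiently large prime fields, linear codes can lose an unbounded factor for the sum under source security. The bound is not tight for all models.
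\end{abstract}
\begin{IEEEkeywords}
Secure network function computation; vector linear function; cut-set bound; multi-edge tree; capacity
\end{IEEEkeywords}

\section{Introduction}
In network function computation, the sink of a directed acyclic network evaluates a \emph{target function} $f$ of messages held by several sources. The computing capacity counts the evaluations that are possible per network use. Cut-set bounds determine it for the sum over a finite field and for multi-edge trees, but not in general \cite{AFKZ,HTYG,GYYL}.

Guang, Bai and Yeung \cite{GBY} added a wiretapper to this model, in the manner of secure network coding \cite{CY}. The wiretapper reads any $r$ edges and must learn nothing about a \emph{security function} $g$. For the sum, upper and lower bounds were given in \cite{GBY} when $g$ is the identity (\emph{source security}), and in \cite{BGY} when $g=f$. Xu, Ge and Liu \cite{XGL} showed that edges bringing keys to a cut also matter, and found the source-secure capacity of the sum on multi-edge trees.

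The closest work is that of Xu, Chen and Ge \cite{XCG}, whose main results are two upper bounds for arbitrary networks and vector linear $f$ and $g$. They also treat three-layer trees, called $(U,V,\alpha)$-trees. They give a capacity formula for a single branch, and show by example that their way of combining branches is not optimal. Zhou and Fu \cite{ZF} later gave an upper bound for general functions, together with linear code constructions. For vector linear functions their bound is a special case of the first bound in \cite{XCG}.

These bounds charge each edge to one group of sources. We give each group its own cut and let the cuts overlap. The resulting entropy estimate combines Han's inequality \cite{Han} with a chain-rule argument of the kind used by Csisz\'ar and Narayan for interactive public discussion \cite{CN}. Edges that cross a cut backwards were taken into account for secure unicast in \cite{HHLK}.

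Our contributions are as follows.
\begin{enumerate}
\item We prove an upper bound $\beta$ for every network and all vector linear $f$ and $g$ (Theorem~\ref{thm:main}). It never exceeds the bounds of \cite{XCG}, and it can be zero when they are arbitrarily large.
\item For the sum, we prove that $\beta$ is the capacity, among all codes and for every $r$, in two cases. One is every three-layer network, when the sums over disjoint groups of sources are protected (Theorem~\ref{thm:three}); this includes source security. The other is every network, when one partial sum or two complementary ones are protected (Theorem~\ref{thm:two}). In particular, the source-security problem of \cite{GBY} is solved for two sources.
\item For every $d\ge2$ and every prime $q\ge 2d$, we give a four-layer network for the source-secure sum over $\F_q$ on which linear codes have rate at most $2$, while the capacity and $\beta$ both lie between $(d+1)/2$ and $d+1$ (Theorem~\ref{thm:gap}).
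\item For arbitrary vector linear $f$ and $g$, we determine the capacity of every three-layer multi-edge tree, and hence of every $(U,V,\alpha)$-tree (Theorem~\ref{thm:tree}). The formula holds at any depth if $f$ determines $g$, if $f$ is scalar, if $g$ is the identity, or if $r=1$. It can fail otherwise.
\end{enumerate}

\emph{Organization.} Section~\ref{sec:model} recalls the model and the known bounds, and Section~\ref{sec:ub} proves the new bound. Sections~\ref{sec:sum} and~\ref{sec:tree} treat the sum function and multi-edge trees. Section~\ref{sec:concl} concludes.

\emph{Notation.} We write $[m:n]=\{m,\dots,n\}$, $[n]=[1:n]$ and $x^+=\max\{x,0\}$. The column space of a matrix $\bG$ is $\spn{\bG}$. Entropies are in base $q$, and a minimum over the empty set is $\infty$.

\section{System model and related results}\label{sec:model}
\subsection{The model}
A network $\cN$ is a finite directed acyclic multigraph with sources $S=\{\sigma_1,\dots,\sigma_s\}$ and a sink $\gamma$. Sources have no incoming edges, and every node lies on a path from $S$ to $\gamma$. The edges entering and leaving $v$ form $\In(v)$ and $\Out(v)$. The two functions are $f(\mathbf x)=\mathbf x\bF$ and $g(\mathbf x)=\mathbf x\bG$, where $\bF\in\F_q^{s\times r_f}$ and $\bG\in\F_q^{s\times r_g}$ have full column rank.

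In an $(\ell,n)$ code, $\sigma_i$ holds $X_i=(M_i,K_i)$. The message $M_i$ is uniform on $\F_q^\ell$, the key $K_i$ is uniform on a finite set, and all messages and keys are independent. An edge $e$ carries $Y_e\in\F_q^n$. This is a function of $X_i$ if $e$ leaves $\sigma_i$, and of the symbols entering the tail of $e$ otherwise. The code is \emph{admissible} if $Y_{\In(\gamma)}$ determines $f(M_S)$ and
\[I(Y_W;g(M_S))=0\quad\text{for every edge set $W$ with }|W|\le r.\]
Here $f$ and $g$ act on each of the $\ell$ coordinates. The \emph{secure computing capacity} $\hC=\hC(\cN,f,g,r)$ is the supremum of $\ell/n$ over admissible codes.

A code is \emph{linear} if its encoders are $\F_q$-linear. We may construct linear codes over the algebraic closure $\K$ of $\F_q$. Indeed, the coefficients then lie in some $\F_{q^a}$, and since $\bF$ and $\bG$ are over $\F_q$, an admissible $(\ell,n)$ linear code over $\F_{q^a}$ is an admissible $(a\ell,an)$ linear code over $\F_q$.

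\subsection{Known upper bounds}
For an edge set $C$, let $D_C$ be the set of sources that have a path to $\gamma$ through $C$. Let $I_C$ be the set of sources all of whose paths to $\gamma$ meet $C$, and let $J_C=D_C\setminus I_C$. For $A\subseteq S$, obtain $\bF_A$ from $\bF$ by setting the rows outside $A$ to zero. The cut-set bound \cite{HTYG} is
\[\hC\le C_{\rm cut}\triangleq\min_{C:\ \bF_{I_C}\ne\mathbf 0}\frac{|C|}{\operatorname{Rank}\bF_{I_C}}.\]
For the sum, $C_{\rm cut}$ is the least size $C_{\min}$ of a cut between a source and $\gamma$.

Let $C^1,\dots,C^m$ partition $C$, and put $I^*=\bigcup_kI_{C^k}$. The partition is \emph{weak} if $I_{C^k}\neq\emptyset$ and $D_{C^k}\cap I^*\subseteq I_{C^k}$ for all $k$.

\begin{thm}[{\cite[Theorems 5 and 6]{XCG}}]\label{thm:old}
Take a weak partition of $C$ with $t=\dim(\spn\bG\cap\sum_k\spn{\bF_{I_{C^k}}})>0$, and let $|W|\le r$.
\begin{enumerate}
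\item If $W\subseteq C$ and $D_W\subseteq I^*$, then $\hC\le(|C|-|W|)/t$.
\item Suppose that $D_B=J_C$ and that $B$ meets every path from $J_C$ to the tail of an edge of $C$. If $W\subseteq C\cup B$ and $D_W\subseteq I^*\cup J_C$, then $\hC\le(|C\cup B|-|W|)/t$.
\end{enumerate}
\end{thm}
For vector linear functions, \cite[Theorem III.1]{ZF} is the case $m=1$ of part 1).

\section{An upper bound for the secure computing capacity}\label{sec:ub}
We say that $C$ \emph{blocks} an edge $e$ from $A\subseteq S$ if every path that starts in $A$ and ends with $e$ contains an edge of $C$, possibly $e$ itself. Fix an order of the edges that increases along paths. Induction along this order shows that if $C$ blocks $e$ from $A$, then
\begin{equation}\label{eq:block}
Y_e\text{ is a function of }X_{S\setminus A}\text{ and }(Y_{e'}:e'\in C,\ e'\le e).
\end{equation}
Let $\overline Q$ be the set of edges that $Q$ blocks from $S$. Thus $Y_Q$ determines $Y_{\overline Q}$.

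For a subspace $E\subseteq\F_q^s$, let $M(E)=(\sum_ia_iM_i:\mathbf a\in E)$. Its entropy is $\ell\dim E$.

\begin{dfn}\label{dfn:system}
A \emph{cut system} $\Pi$ consists of a partition $S=A_0\cup A_1\cup\dots\cup A_p$, in which $A_0$ may be empty, and edge sets $C_0,\dots,C_p$ and $T$ such that
\begin{enumerate}
\item $T\subseteq C_0\cup\dots\cup C_p$;
\item $C_j$ blocks every edge of $T$ from $A_j$, for $j\in[0:p]$;
\item $A_j\subseteq I_{C_j}$ for $j\in[p]$.
\end{enumerate}
Its \emph{excess} and its \emph{space} are
\[\ex(\Pi)=\sum_{j=0}^p|C_j|-|T|,\qquad E(\Pi)=\bigoplus_{j=1}^p\spn{\bF_{A_j}}.\]
\end{dfn}
The sets $C_j$ may overlap, and $A_0$ need not be separated from the sink. The following lemma is the key estimate.

\begin{lem}\label{lem:key}
For every $(\ell,n)$ code that computes $f$ and every cut system $\Pi$,
\[H(M(E(\Pi))\mid Y_T)\le n\ex(\Pi).\]
\end{lem}
\begin{proof}
Write $X^j=X_{A_j}$ and $X^{-j}=X_{S\setminus A_j}$. Let $L_j=M(\spn{\bF_{A_j}})$ for $j\in[p]$, let $L_0$ be constant, and put $L=(L_0,\dots,L_p)$. Each $L_j$ is a function of $X^j$. Hence the $L_j$ are independent, and the $X^j$ are independent given $L$. Since the $X^j$ determine $Y_T$,
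\begin{align*}
H(Y_T|L)&=\sum_jI(Y_T;X^j\mid L,X^0,\dots,X^{j-1})\\
&\le\sum_jI(Y_T;X^j\mid L,X^{-j})=\sum_jH(Y_T\mid L_j,X^{-j}).
\end{align*}
By \eqref{eq:block}, the pair $(Y_{C_j},X^{-j})$ determines $Y_T$. For $j\ge1$ it also determines $Y_{\In(\gamma)}$, hence $f(M_S)$, hence $L_j$. As $L_j$ is independent of $X^{-j}$,
\[H(Y_T\mid L_j,X^{-j})=H(Y_T,L_j\mid X^{-j})-H(L_j)\le H(Y_{C_j}\mid X^{-j})-H(L_j).\]
Summing over $j$ gives
\begin{equation}\label{eq:han}
H(Y_T,L)\le\sum_{j=0}^p\ \sum_{e\in C_j}H\big(Y_e\mid X^{-j},(Y_{e'}:e'\in C_j,\ e'<e)\big).
\end{equation}
For each $e\in T$, select one $j$ with $e\in C_j$. By \eqref{eq:block}, the conditioning in the selected term determines the symbols on all earlier edges of $T$. That term is therefore at most $H(Y_e\mid Y_{e'}:e'\in T,\ e'<e)$, and the selected terms add up to at most $H(Y_T)$. The other $\ex(\Pi)$ terms of \eqref{eq:han} are at most $n$ each. Thus $H(L|Y_T)\le n\ex(\Pi)$.
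\end{proof}

\begin{thm}\label{thm:main}
Let $\cN$ be any network, and let $f$ and $g$ be vector linear. Let $Q$ be an edge set, and let $\Pi_1,\dots,\Pi_m$ be cut systems whose sets $T_1,\dots,T_m$ lie in $\overline Q$. If $t=\dim(\spn\bG\cap\sum_kE(\Pi_k))$ is positive, then
\begin{equation}\label{eq:main}
\hC(\cN,f,g,r)\le\frac{(|Q|-r)^++\sum_{k=1}^m\ex(\Pi_k)}{t}.
\end{equation}
\end{thm}
\begin{proof}
Let $E=\spn\bG\cap\sum_kE(\Pi_k)$, and choose $W\subseteq Q$ of size $\min\{r,|Q|\}$. In an admissible code, $M(E)$ is independent of $Y_W$. Since $Y_Q$ determines each $Y_{T_k}$,
\begin{align*}
\ell t=H(M(E)\mid Y_W)&\le H(Y_{Q\setminus W})+H(M(E)\mid Y_Q)\\
&\le n(|Q|-r)^++\sum_kH(M(E(\Pi_k))\mid Y_{T_k}).
\end{align*}
Now apply Lemma~\ref{lem:key}.
\end{proof}

Let $\beta=\beta(\cN,f,g,r)$ be the minimum of $C_{\rm cut}$ and all the ratios in \eqref{eq:main}. Then $\beta$ is rational and $\hC\le\beta$.

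\begin{cor}
The number $\beta$ is at most each of the bounds in Theorem~\ref{thm:old}.
\end{cor}
\begin{proof}
Put $B=\emptyset$ in part 1), and let $Q=W\cup B$ in both parts. Define $\Pi_k$ by
\[A_1=I_{C^k},\quad A_0=S\setminus A_1,\quad C_1=C^k\setminus B,\quad C_0=B,\quad T=B\cup(W\cap C^k).\]
No source of $A_1\subseteq I_C$ reaches $B$, so the conditions on $C_1$ hold. A source of $A_0$ that reaches $W\cap C^k$ lies outside $I^*$, because the partition is weak. In part 1) there is no such source. In part 2) it lies in $J_C$, so its paths to $C$ meet $B$. Thus $\Pi_k$ is a cut system, and its excess is $|C^k\setminus Q|$. The numerator of \eqref{eq:main} is at most $|B\setminus W|+|C\setminus Q|=|C\cup B|-|W|$.
\end{proof}

The improvement is strict already for the sum under source security, which is the setting of the next two examples. A \emph{bundle} is the set of parallel edges between two nodes.

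\begin{example}
Take two sources and three intermediate nodes $a,a',b$. The bundles $ab$, $ba'$, $a'\gamma$ have $k$ edges each. The bundles $\sigma_1a$, $\sigma_1a'$, $\sigma_2b$, $b\gamma$ are thick, with $5k$ edges each. Let $r=3k$. Choose
\[A_1=\{\sigma_1\},\quad A_0=\{\sigma_2\},\quad C_1=ab\cup a'\gamma,\quad C_0=ba',\quad T=Q=C_0\cup C_1.\]
The excess is zero, so $\hC=\beta=0$.

In contrast, $C_{\min}=2k$, and every bound in Theorem~\ref{thm:old} is at least $k$. This is clear if $C\cup B$ contains a whole thick bundle, since $t\le2$. Otherwise $I_C=\{\sigma_1\}$, $t=1$, $C\supseteq a'\gamma$ and $J_C=\{\sigma_2\}$. Part 2) would then require $B=\sigma_2b$, which is thick. In part 1), $W$ must avoid the $k$ edges of $a'\gamma$.
\end{example}

\begin{example}
Let $s\ge3$, and let thick bundles have $r+s^2$ edges, where $r=\binom s2$. For each pair of sources, a middle node receives a thick bundle from both and sends a single edge to $\gamma$. One more middle node is joined to $\sigma_1$ and to $\gamma$ by thick bundles. Let $T=Q$ consist of the $r$ single edges. For $j\in[0:s-1]$, let $A_j=\{\sigma_{j+1}\}$ and let $C_j$ consist of the single edges that this source reaches. Every edge of $T$ lies in two of the $C_j$, so $\beta\le\binom s2/(s-1)=s/2$.

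Here $C_{\min}=s-1$, and every bound in Theorem~\ref{thm:old} is at least $s-1$. Again we may assume that $C\cup B$ contains no whole thick bundle. Then $\sigma_1\in J_C$, and no set $B$ qualifies for part 2). Also $D_{C^k}=S$, so $I_{C^k}=I^*$ for all $k$ and $t=1$. Finally, $W$ avoids the single edges of the pairs split by $I^*$. There are at least $s-1$ of these, all in $C$.
\end{example}

\begin{rmk}
It is asked in \cite[Remark 1]{XCG} whether, for an arbitrary partition of $C$ into cuts $C^k$, the variables $Y_C$ and $X_{S\setminus I^*}$ determine $M(\spn\bG\cap\sum_k\spn{\bF_{I_{C^k}}})$. They need not. Let two sources feed a node that reaches $\gamma$ through edges $e_1,e_2$ in series, and let each $\sigma_k$ also have a direct edge $e_k'$ to $\gamma$. Take $C^k=\{e_k,e_k'\}$, let $g$ be the identity and let $r=0$. A code may send the sum on $e_1,e_2$ and nothing on $e_1',e_2'$, and then $Y_C$ does not determine $M_1$. Condition 2) of Definition~\ref{dfn:system} excludes this situation.
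\end{rmk}

\section{Secure network codes for the sum target function}\label{sec:sum}
Throughout this section $f$ is the sum. We first prepare a sufficient condition for a rate to be achievable. We then verify it at rate $\beta$, by turning each possible obstruction into a cut system.

\subsection{A sufficient condition}
We use generic coding coefficients, as in \cite{KM}, and the following theorem on non-commutative rank. Its use to obtain subspace conditions is familiar from \cite{GGOW}. For a linear space $\cB$ of linear maps $\cP\to\mathcal T$ and a subspace $\cP'\subseteq\cP$, let $\cB(\cP')$ be the span of the images of $\cP'$.

\begin{thm}[{\cite[Section 1.2 and Theorem 5.11]{IQS}}]\label{thm:nc}
Let $\cP$ and $\mathcal T$ be finite-dimensional spaces over $\K$. If $\codim\cB(\cP')\le\codim\cP'$ for every subspace $\cP'$, then $\cB\otimes\K^{k\times k}$ contains a surjective map for some $k\ge1$.
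\end{thm}
The cited statement is for $\dim\cP=\dim\mathcal T$. The form above follows by appending $\dim\cP-\dim\mathcal T$ arbitrary linear functionals to the maps in $\cB$.

Let $\varepsilon_1,\dots,\varepsilon_s$ be the unit row vectors of $\K^s$. Put $Z=\{\mathbf x:\sum_ix_i=0\}$ and $\ker\bG=\{\mathbf x:\mathbf x\bG=\mathbf 0\}$. For subspaces, put $\delta(U,U')=\dim U-\dim(U\cap U')$.

A \emph{labeling} $U$ assigns a subspace $U_v\subseteq\K^s$ to every node, with $\varepsilon_i\in U_{\sigma_i}$ and $\ker\bG\subseteq U_\gamma$. In formulas about an edge $e$, we write $u$ for its tail and $v$ for its head. Define
\[h(e)=\delta(U_u\cap Z,U_v\cap Z),\qquad Q(U)=\{e:U_u\not\subseteq Z,\ U_u\cap U_v\subseteq Z\}.\]
Then $\delta(U_u,U_v)$ equals $h(e)+1$ on $Q(U)$ and $h(e)$ elsewhere. Put
\begin{equation}\label{eq:pi}
\pi(U)\triangleq\sum_eh(e)+(|Q(U)|-r)^+=\max\Big\{\sum_eh(e),\ \sum_e\delta(U_u,U_v)-r\Big\}.
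\end{equation}

\begin{lem}\label{lem:ach}
Let $0<R\le C_{\min}$ be rational. If $R\codim U_\gamma\le\pi(U)$ for every labeling $U$, then there is an admissible linear code of rate $R$.
\end{lem}
\begin{proof}
Write $R=\ell/n$. Choose local encoding matrices at the intermediate nodes, and a decoding matrix with $\ell$ rows. If $\sigma_i$ puts the vector $\mathbf x_i$ on its outgoing edges, the decoder outputs $\sum_i\mathbf T_i\mathbf x_i$ for certain transfer matrices $\mathbf T_i$. Since $\ell\le nC_{\min}$, routing shows that surjectivity of $\mathbf T_i$ is a nonempty Zariski-open condition on the coefficients. When it holds for all $i$, let $\sigma_i$ use its key to choose $\mathbf x_i$ uniformly subject to $\mathbf T_i\mathbf x_i=M_i$. Then the $\mathbf x_i$ are independent and uniform, and the sink obtains the sum.

Call $W$ \emph{linked} if its edges are the last edges of $|W|$ edge-disjoint paths from $S$. For any $W$, a smallest set $W'$ with $W\subseteq\overline{W'}$ is linked, by Menger's theorem (cf.\ \cite{GY}). So the code is secure if, for every linked $W$ with $|W|\le r$, the map
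\begin{equation}\label{eq:onto}
(\mathbf x_1,\dots,\mathbf x_s)\longmapsto(g(M_S),Y_W)
\end{equation}
is surjective. This is again an open condition. We show that, for each such $W$, it is nonempty for some multiple of $(\ell,n)$. By taking direct sums it is then nonempty for all further multiples. Finitely many nonempty open subsets of an affine space intersect, so the lemma will follow.

\emph{A space of maps.} Let $\Lambda_u=\spn{\varepsilon_i}$ if $u=\sigma_i$, and $\Lambda_u=\K^s$ otherwise. Let $\cP$ be the space of families $\mathbf y=(\mathbf y_e)$ of $n\times s$ matrices in which the rows of $\mathbf y_e$ lie in $\Lambda_u$. Column $i$ represents the contribution of $\sigma_i$. For a set of edges we stack these matrices vertically. Let $\cB$ consist of the maps
\[\mathbf y\longmapsto\Big((\mathbf A_w\mathbf y_{\In(w)}-\mathbf B_w\mathbf y_{\Out(w)})_w,\ \ \mathbf D\mathbf y_{\In(\gamma)}\bG,\ \ (\mathbf B_e\mathbf y_e\mathbf 1)_{e\in W}\Big).\]
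Here $w$ runs over the intermediate nodes and $\mathbf 1$ is the all-one column. The matrices $\mathbf A_w$ and $\mathbf B_w$ have $n|\Out(w)|$ rows, $\mathbf D$ has $\ell$ rows, $\mathbf B_e$ has $n$ rows, and all their entries are arbitrary.

If $\cB$ contains a surjection, it contains one in which all $\mathbf B_w$ and $\mathbf B_e$ are invertible. The families on which the first component vanishes are then exactly those generated by the local matrices $\mathbf B_w^{-1}\mathbf A_w$. Hence \eqref{eq:onto} is surjective for these local matrices and the decoder $\mathbf D$. Moreover, $\cB\otimes\K^{k\times k}$ is the same space of maps for the parameters $(k\ell,kn)$. It remains to check the hypothesis of Theorem~\ref{thm:nc}.

\emph{The dimension count.} Fix $\cP'\subseteq\cP$. Put $U_{\sigma_i}=\spn{\varepsilon_i}$. For any other node $w$, let $U_w$ be spanned by the rows of all $\mathbf y_e$ with $\mathbf y\in\cP'$ and $e$ incident with $w$; if $w=\gamma$, add $\ker\bG$ to this span. This is a labeling. Let $W_0$ be the set of $e\in W$ with $\mathbf y_e\mathbf 1=\mathbf 0$ throughout $\cP'$. Since the coefficient matrices vary independently,
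\[\codim\cB(\cP')=n\sum_e(\dim\Lambda_u-\dim U_u)+\ell\codim U_\gamma+n|W_0|.\]
Let $U_e=U_u\cap U_v\cap Z$ for $e\in W_0$, and $U_e=U_u\cap U_v$ otherwise. On $\cP'$ the rows of $\mathbf y_e$ lie in $U_e$, so $\codim\cP'\ge n\sum_e(\dim\Lambda_u-\dim U_e)$. It therefore suffices to prove
\begin{equation}\label{eq:count}
\sum_e(\dim U_u-\dim U_e)-|W_0|\ge\pi(U).
\end{equation}
Let $Q'=\{e:U_u\not\subseteq Z,\ U_e\subseteq Z\}$, which contains $Q(U)$. The left side of \eqref{eq:count} is $\sum_eh(e)+|Q'|-|W_0|$. On a path from $S$ that ends in $W_0$, the first edge with $U_e\subseteq Z$ belongs to $Q'$. As $W$ is linked, $|Q'|\ge|W_0|$. Also $|Q'|-|W_0|\ge|Q(U)|-r$. This proves \eqref{eq:count}.
\end{proof}

\subsection{Three-layer networks}
A network has \emph{three layers} if each edge goes from a source to a middle node or from a middle node to $\gamma$. The connections and their multiplicities are arbitrary. Suppose that $g$ lists the sums over some pairwise disjoint nonempty \emph{groups} of sources. Source security is the case in which each source is a group.

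A \emph{configuration} consists of a partition $S=A_0\cup\dots\cup A_p$ and a set $\Theta_w\subseteq[0:p]$ for each middle node $w$. We require that $p\ge1$ and that $A_1,\dots,A_p$ are nonempty unions of groups; $A_0$ may be empty. Let $Q_1$ consist of the edges from $A_j$ to $w$ with $j\notin\Theta_w$. Let $Q_2$ be the union of the sets $\Out(w)$ with $\emptyset\neq\Theta_w\subseteq[p]$. The \emph{value} of the configuration is
\begin{equation}\label{eq:value}
\frac1p\Big(\sum_w|\Out(w)|\,(|\Theta_w|-1)^++(|Q_1|+|Q_2|-r)^+\Big).
\end{equation}

\begin{thm}\label{thm:three}
Let $\cN$ have three layers, let $f$ be the sum, and let $g$ list the sums over disjoint groups. For every $r$, we have $\hC=\beta$, and this number is the minimum of $C_{\min}$ and the values of all configurations. It is attained by linear codes.
\end{thm}
\begin{proof}
Let $R$ be the stated minimum. Given a configuration, put $T=Q=Q_1\cup Q_2$. Let $C_j$ consist of the edges of $Q_1$ that leave $A_j$ and, if $j\ge1$, of all sets $\Out(w)$ with $j\in\Theta_w$. For $j\ge1$, a path from $A_j$ that reaches $\gamma$ or ends in $Q_1$ meets $C_j$. A path from $A_0$ that ends in $Q$ has its first edge in $C_0$. So we have a cut system. Its excess is the sum over $w$ in \eqref{eq:value}, and $t=p$. Hence $\hC\le\beta\le R$.

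For achievability, assume $R>0$ and let $U$ be a labeling with $p=\codim U_\gamma\ge1$. Choose a chain
\[U_\gamma=\Phi_0\subset\Phi_1\subset\dots\subset\Phi_p=\K^s\]
by adding one unit vector at each step. Put $\sigma_i$ in $A_j$ for the least $j$ with $\varepsilon_i\in\Phi_j$. The space $\ker\bG\subseteq\Phi_0$ contains $\varepsilon_i-\varepsilon_{i'}$ for two sources in one group, and $\varepsilon_i$ for a source in no group. Thus $A_1,\dots,A_p$ are nonempty unions of groups. Let $\Theta_w$ be the set of $j$ such that $\varepsilon_i\in U_w$ for some $\sigma_i\in A_j$.

Choose one such unit vector for each $j\in\Theta_w$. Those with $j\ge1$ are independent modulo $U_\gamma$. Subtracting the vector with the least $j$ from the others gives vectors of $U_w\cap Z$ that are also independent modulo $U_\gamma$. So every $e\in\Out(w)$ satisfies
\[\delta(U_w,U_\gamma)\ge|\Theta_w\setminus\{0\}|,\qquad h(e)\ge(|\Theta_w|-1)^+.\]
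An edge of $Q_1$ from $\sigma_i$ to $w$ has $\varepsilon_i\notin U_w$, so $\delta(U_{\sigma_i},U_w)\ge1$. Now $p$ times the value of our configuration equals
\[\max\Big\{\sum_w|\Out(w)|\,(|\Theta_w|-1)^+,\ \ |Q_1|+\sum_w|\Out(w)|\,|\Theta_w\setminus\{0\}|-r\Big\},\]
which is at most $\pi(U)$ by \eqref{eq:pi}. Hence $Rp\le\pi(U)$, and Lemma~\ref{lem:ach} applies.
\end{proof}

\subsection{Partial sums over arbitrary networks}
\begin{thm}\label{thm:two}
Let $\cN$ be any network, let $f$ be the sum, and let $\emptyset\ne A\subsetneq S$. Suppose that $g$ is the sum over $A$, or the pair of sums over $A$ and $S\setminus A$. Then $\hC=\beta$ for every $r$, and linear codes attain the capacity. In particular, this holds under source security for every network with two sources.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:ach}, it suffices to show that $\beta\codim U_\gamma\le\pi(U)$ for every labeling with $U_\gamma\ne\K^s$.

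Put $A_1=A$ and $A_2=S\setminus A$, and let $\phi:\K^s\to\K^2$ take the sums over $A_1$ and $A_2$. Replace each label by its image, and $Z$ by the line $\lambda_0=\spn{(1,-1)}$. Since $\ker\phi\subseteq Z\cap\ker\bG$, we have $\phi(U_v\cap Z)=\phi(U_v)\cap\lambda_0$, and $\codim U_\gamma$ is unchanged. A linear map cannot increase $\delta$, so $\pi$ does not increase, by \eqref{eq:pi}.

Let $\lambda_1=\spn{(1,0)}$ and $\lambda_2=\spn{(0,1)}$. Replace every label that is a line other than $\lambda_0,\lambda_1$ by $\lambda_2$. This changes no $h(e)$ and increases no $\delta(U_u,U_v)$. All labels now lie in $\{0,\lambda_0,\lambda_1,\lambda_2,\K^2\}$, and the label of a source in $A_j$ contains $\lambda_j$. If $g$ is the sum over $A$ alone, then $U_\gamma=\lambda_2$.

Let $Q=Q(U)$ for the new labels. On a path from $S$, the first edge whose head has label $0$ or $\lambda_0$ lies in $Q$. So every edge with such a head lies in $\overline Q$.

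If $U_\gamma=\lambda_0$, use the cut system with $p=1$, with $S$ as its only nonempty part, and with $C_0=\emptyset$ and $C_1=T=\In(\gamma)$. It has excess $0$ and $t=1$, so $\beta\le(|Q|-r)^+\le\pi(U)$.

Otherwise let $N$ be the set of nodes labeled $\lambda_0$ or $\K^2$. Exactly $\sum_eh(e)$ edges leave $N$. For $j=1,2$, let $N_j$ be the set of nodes labeled $\lambda_j$, and let $C_j$ be the set of edges leaving $N\cup N_j$. Let $T$ consist of the edges of $C_1\cup C_2$ that lie inside neither $N\cup N_1$ nor $N\cup N_2$. We check three properties.
\begin{itemize}
\item A path from $A_j$ that avoids $C_j$ stays inside $N\cup N_j$. So $C_j$ blocks $T$ from $A_j$, and $A_j\subseteq I_{C_j}$ unless $U_\gamma=\lambda_j$.
\item An edge of $T$ has its head labeled $0$, or runs between $N_1$ and $N_2$ and thus lies in $Q$. So $T\subseteq\overline Q$.
\item An edge from $N$ to $N_1\cup N_2$ lies in one $C_j$ and not in $T$. An edge from $N$ to a node labeled $0$ lies in $C_1$, $C_2$ and $T$. Every other edge of $C_1\cup C_2$ lies in one $C_j$ and in $T$. So $|C_1|+|C_2|-|T|=\sum_eh(e)$.
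\end{itemize}
If $U_\gamma=0$, these sets form a cut system with $A_0=C_0=\emptyset$ and $t=2$. If $U_\gamma=\lambda_j$, they form a cut system in which $(A_j,C_j)$ plays the role of $(A_0,C_0)$, and $t=1$. In both cases $t=\codim U_\gamma$, and the numerator of \eqref{eq:main} is $\pi(U)$.
\end{proof}

\subsection{Four-layer networks}
The optimality of linear codes in Theorem~\ref{thm:three} does not extend to one more layer, even up to a constant factor. The code below works modulo $q^2$. Arithmetic modulo $4$ was used to beat linear network codes in \cite{DFZ}, and the last step of the proof is a standard fact about non-classical polynomials \cite{TZ}.

\begin{thm}\label{thm:gap}
Let $d\ge2$, let $q\ge2d$ be prime, let $f$ be the sum over $\F_q$, and let $g$ be the identity. There are a network whose paths have at most three edges and a level $r$ such that every admissible linear code has rate at most $2$, while
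\[(d+1)/2\le\hC\le\beta\le d+1.\]
\end{thm}
\begin{proof}
For $k\in[2d]$ let $w_k=(1,k,\dots,k^{d-1})\in\F_q^d$. Any $d$ of these vectors form a basis. Take a source $\sigma_x$ for each $x\in\F_q^d$, and nodes $v_1,\dots,v_{2d}$, each with one edge to $\gamma$. For each affine line $\lambda$ of direction $w_k$, a node $u_\lambda$ receives a thick bundle from every $\sigma_x$ with $x\in\lambda$, and sends one edge to $v_k$. One more thick bundle joins $\sigma_0$ to $\gamma$. Let $Q$ be the set of edges leaving the nodes $u_\lambda$. Put $r=|Q|$, and give each thick bundle $r+2d$ edges.

\emph{Upper bound.} Let $A_0$ be the hyperplane spanned by $w_1,\dots,w_{d-1}$, and $A_1$ its complement. Let $C_j$ consist of the edges leaving $v_d,\dots,v_{2d}$ and those leaving the nodes $u_\lambda$ with $\lambda\subseteq A_j$ of direction $w_k$, $k<d$. With $T=C_0\cup C_1\subseteq\overline Q$, this is a cut system of excess $d+1$, and $t=1$.

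\emph{Linear codes.} Let $\mathbf y_{x,k}\in\F_q^n$ be the contribution of $\sigma_x$ to the edge leaving $v_k$. Decodability gives $n\times\ell$ matrices $\mathbf D_k$ with $M_x=\sum_k\mathbf y_{x,k}\mathbf D_k$ for all $x\ne0$. If $\ell>2n$, counting equations gives a nonzero linear map $\psi:\F_q^d\to\F_q^{\ell\times1}$ with $\mathbf D_k\psi(w_k)=\mathbf 0$ for all $k$. Then $\mathbf D_k\psi$ is constant on each line $\lambda$ of direction $w_k$, and $Y_Q$ determines $\sum_{x\in\lambda}\mathbf y_{x,k}$. So $Y_Q$ determines
\[\sum_k\sum_x\mathbf y_{x,k}\mathbf D_k\psi(x)=\sum_xM_x\psi(x),\]
and the code is not secure.

\emph{A code of rate $(d+1)/2$.} Let $\ell=d+1$ and $\mathbf b_k=(1,k,\dots,k^d)\in\mathbb Z_{q^2}^\ell$. Any $\ell$ of these vectors form a basis. Embed $\F_q^\ell$ in $\mathbb Z_{q^2}^\ell$ by $\mathbf m\mapsto q\mathbf m$.

For $x\ne0$, the source $\sigma_x$ draws $(y_{x,k})_k\in\mathbb Z_{q^2}^{2d}$ uniformly subject to $\sum_ky_{x,k}\mathbf b_k=qM_x$. The source $\sigma_0$ draws $(y_{0,k})_k$ uniformly with no constraint, and sends $qM_0-\sum_ky_{0,k}\mathbf b_k$ to $\gamma$. A node $u_\lambda$ of direction $w_k$ receives the $y_{x,k}$ with $x\in\lambda$ and sends their sum $Y_\lambda$. The node $v_k$ sends $\sum_xy_{x,k}$. The sink recovers $q\sum_xM_x$, and each single edge carries two $q$-ary symbols.

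To protect the thick bundles, run $a$ independent copies with $q^{2a}\ge r+2d$, and identify $\mathbb Z_{q^2}^a$ with $\F_{q^{2a}}$ as a set. On each thick bundle, send the values at distinct points of a polynomial of degree less than $r+2d$. Its $r$ lowest coefficients are fresh keys, and the others hold the data. Any $r$ of these values are uniform and independent of all data. It remains to show, for one copy, that the law of $(Y_\lambda)_\lambda$ does not depend on the messages.

Let $\chi(z)=\exp(2\pi\mathrm iz/q^2)$ and fix coefficients $c_\lambda\in\mathbb Z_{q^2}$. Write $c_k(x)$ for the coefficient of the line through $x$ of direction $w_k$. Given the messages, the expectation of $\chi(\sum_\lambda c_\lambda Y_\lambda)$ factors over the sources. It vanishes for all messages unless there is a function $\psi:\F_q^d\to\mathbb Z_{q^2}^\ell$ with $\psi(0)=0$ and $c_k(x)=\mathbf b_k\cdot\psi(x)$ for all $x$ and $k$. In that case it equals $\prod_x\chi(qM_x\cdot\psi(x))$. By Fourier inversion, it is enough to prove $q\psi=0$.

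Let $\Delta_y\psi(x)=\psi(x+y)-\psi(x)$ and $\Delta_J=\prod_{k\in J}\Delta_{w_k}$. These operators lie in the commutative ring generated by the translations. Since $\Delta_{w_k}(\mathbf b_k\cdot\psi)=0$, we have $\Delta_J\psi=0$ whenever $|J|=d+1$. If $|J|\le d$, the $w_k$ with $k\notin J$ generate the group $\F_q^d$. The identity $\Delta_{y+y'}=\Delta_y+\Delta_{y'}+\Delta_y\Delta_{y'}$ then puts every $\Delta_y$ in the ideal generated by these $\Delta_{w_k}$. By induction on $j\le d+1$, the operator $\Delta_y^j$ lies in the ideal generated by the $\Delta_J$ with $|J|=j$. Hence $\Delta_y^{d+1}\psi=0$, and so $\Delta_y^q\psi=0$.

Expanding $(1+\Delta_y)^q=1$ now gives $(1+\Delta_yP(\Delta_y))\,q\Delta_y\psi=0$ for an integer polynomial $P$. Since a power of $\Delta_y$ annihilates $\psi$, a finite geometric series removes the first factor. Thus $q\Delta_y\psi=0$, and evaluation at $0$ gives $q\psi(y)=0$.
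\end{proof}

\section{Secure network coding for multi-edge trees}\label{sec:tree}
We return to arbitrary $\bF$ and $\bG$. In a \emph{multi-edge tree}, all $\alpha_v$ edges leaving a node $v\neq\gamma$ go to one node, its parent. Let $S_v$ be the set of sources in the subtree of $v$, and put $E_v=\spn{\bF_{S_v}}$ and $\rho_v=\dim E_v$. For a set $N$ of non-sink nodes, define
\[\alpha(N)=\sum_{v\in N}\alpha_v,\quad E_N=\sum_{v\in N}E_v,\quad t(N)=\dim(\spn\bG\cap E_N),\quad \omega(N)=\sum_{v\in N}\rho_v-\dim E_N.\]
Call $N$ \emph{critical} if it is inclusion-minimal with $t(N)>0$. Let $c=\min\{\alpha_v/\rho_v:\rho_v>0\}$.

\begin{thm}\label{thm:tree}
For every multi-edge tree, all vector linear $f$ and $g$, and every $r$,
\begin{equation}\label{eq:tree}
\min\Big\{c,\min_{N\text{ critical}}\frac{(\alpha(N)-r)^+}{t(N)+\omega(N)}\Big\}\le\hC\le\beta\le\min\Big\{c,\min_{N\text{ critical}}\frac{(\alpha(N)-r)^+}{t(N)}\Big\}.
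\end{equation}
The capacity equals the right side, and is attained by linear codes, in each of the following cases:
\begin{enumerate}
\item the tree has three layers;
\item $\spn\bG\subseteq\spn\bF$, for instance when $g=f$ or $f$ is the identity;
\item $r_f=1$;
\item $g$ is the identity;
\item $r=1$.
\end{enumerate}
\end{thm}
The ratios on the right side are of the kind in Theorem~\ref{thm:old}; the new part is the matching code. It is chosen for all branches together, by placing vectors generically in subspaces as in \cite{Lov}.

\begin{proof}
For the upper bound, $C_{\rm cut}\le c$. Given $N$, let $Q=\bigcup_{v\in N}\Out(v)$. For each $v\in N$ use the cut system with $p=1$, $A_1=S_v$, $C_1=T=\Out(v)$ and $C_0=\emptyset$, whose excess is zero.

\textbf{Construction.} Let $0<\ell/n\le c$ and put $z_v=n\alpha_v-\ell\rho_v\ge0$. Give each source $v$ a key of $z_v$ symbols. We work with $\K$-linear forms in the message and key symbols. Let $\widehat E_v$ and $\widehat G$ be the spans of the coordinates of $M(E_v)$ and of $g(M_S)$.

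Start a list with the key symbols and with bases of $\widehat G$ and of all $\widehat E_v$. To choose a form \emph{generically} in a space $L$ means to append a form of $L$ with the following property: if it lies in a subspace spanned by earlier members of the list, then that subspace contains $L$. This is possible because $\K$ is infinite.

Order the non-sink nodes with the sources first and with children before parents. For a source $v$, let $L_v$ be spanned by $\widehat E_v$ and its key symbols. For each other node $v$ in turn, let $L_v^-$ be the sum of the spaces $L_u$ of its children, which contains $\widehat E_v$. Let $L_v$ be spanned by $\widehat E_v$ and $z_v$ forms chosen generically in $L_v^-$. After all $L_v$ are fixed, choose $n$ forms generically in $L_v$ for each edge leaving $v$, and send them on that edge.

\textbf{Decodability.} Since $\dim L_v\le n\alpha_v$, the forms on $\Out(v)$ span $L_v$. So each node can compute what it sends, and the sink can compute $f(M_S)$.

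\textbf{Security.} Say that a space $\Omega$ of forms \emph{leaks} if $\Omega\cap\widehat G\ne0$, and put $\mu(\Omega)=\dim(\Omega+\widehat G)-\dim\widehat G$. Consider a batch of $z$ forms chosen consecutively and generically in $L$. Let $\Omega'$ be spanned by members of the list that precede the batch, and suppose that the span $\Omega$ of $\Omega'$ and the batch leaks. Then one of the following holds:
\begin{enumerate}
\item[(i)] $\Omega'$ leaks and $\mu(\Omega')=\mu(\Omega)-z$;
\item[(ii)] $\Omega'+L$ leaks and $\mu(\Omega'+L)=\mu(\Omega)$.
\end{enumerate}
Indeed, if the batch is independent modulo $\Omega'+\widehat G$, then $\Omega\cap\widehat G=\Omega'\cap\widehat G$, which gives (i). Otherwise genericity yields $L\subseteq\Omega+\widehat G$, which gives (ii).

Suppose that the code is insecure. Then the forms on some set of at most $r$ edges span a leaking space, and this space has $\mu<nr$. Apply the alternative to these edges, starting with the one whose forms were chosen last. Each batch is dropped or is replaced by a space $L_v$. We obtain a set $P$ of nodes such that, with $N'=\emptyset$,
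\begin{equation}\label{eq:inv}
\Omega=\sum_{v\in P}L_v+\sum_{v\in N'}\widehat E_v\ \text{ leaks},\qquad \mu(\Omega)+\sum_{v\in N'}z_v<nr.
\end{equation}
Let $v$ be the last node of $P$, and obtain $\Omega'$ by replacing the summand $L_v$ with $\widehat E_v$. If $v$ is not a source, apply the alternative to its $z_v$ forms, with $L=L_v^-$. In case (i), move $v$ from $P$ to $N'$. In case (ii), replace $v$ in $P$ by its children. If $v$ is a source, then $P$ contains only sources, so the key symbols of $v$ are independent modulo $\Omega'+\widehat G$. Then (i) holds, and we move $v$ to $N'$.

Each step preserves \eqref{eq:inv}, and the nodes are treated in strictly decreasing order. We end with $P=\emptyset$ and $t(N')>0$. A critical set $N\subseteq N'$ then satisfies
\begin{equation}\label{eq:viol}
nr>\ell(\dim E_N-t(N))+\sum_{v\in N}z_v=n\alpha(N)-\ell(t(N)+\omega(N)).
\end{equation}
If the left side of \eqref{eq:tree} is positive, take $\ell/n$ equal to it. Then \eqref{eq:viol} is impossible, which proves the lower bound.

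\textbf{Equality.} In cases 1)--4) we show that $\omega(N)=0$ for every critical $N$. Suppose that $\sum_{v\in N}\mathbf a_v=\mathbf 0$ with $\mathbf a_v\in E_v$. If $\rho_v=1$ and $\mathbf a_v\neq\mathbf 0$, then deleting $v$ does not change $E_N$, contrary to minimality. This settles case 3). In case 1) it leaves only the middle nodes, whose spaces have disjoint supports.

In case 2), take a nonzero $\mathbf a\in\spn\bG\cap E_N$. The maximal sets $S_v$ with $v\in N$ are disjoint and cover the support of $\mathbf a$. Since $\mathbf a\in\spn\bF$, its restriction to $S_v$ lies in $E_v$. By minimality, $N$ has one node for each maximal set and no other node, so the sum of the $E_v$ is direct. In case 4), critical sets are singletons.

In case 5), $P$ starts as a single node, so no node of $P\cup N'$ is ever a descendant of another. Thus \eqref{eq:viol} can arise only with $\omega(N)=0$, and we may take $\ell/n$ equal to the right side of \eqref{eq:tree}.
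\end{proof}

A $(U,V,\alpha)$-tree is a three-layer tree with $U$ middle nodes, $V$ sources under each, and $\alpha_v=\alpha$ for all $v$.

\begin{cor}
For a $(U,V,\alpha)$-tree and vector linear $f$ and $g$, let $\rho=\max_v\rho_v$. Let $k$ be the least size of a set $N$ with $t(N)>0$, and let $\tau=\max_{|N|=k}t(N)$. Then
\[\hC(\cN,f,g,r)=\min\Big\{\frac\alpha\rho,\ \frac{(k\alpha-r)^+}{\tau}\Big\}.\]
If there is no such set $N$, the capacity is $\alpha/\rho$.
\end{cor}
\begin{proof}
Apply case 1) of Theorem~\ref{thm:tree}. Sets of size $k$ with $t(N)>0$ are critical, so we may assume $k\alpha>r$. A larger critical set has $\alpha(N)-r>\alpha$. It also has $t(N)\le\rho$, because deleting one node makes $t$ zero. So it does not affect the minimum.
\end{proof}

The last example shows that some hypothesis is needed for equality, and that $\beta$ is not always the capacity.

\begin{example}\label{ex:fail}
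Let $\sigma_1,\sigma_2$ be the children of $u$, let $u,\sigma_3$ be the children of $v$, and let $v$ be the child of $\gamma$. Each source has four outgoing edges, and $\alpha_u=\alpha_v=2$. Let $f=(m_1+m_3,m_2)$, $g=m_3$ and $r=3$. The critical sets are $\{\sigma_3\}$, $\{\sigma_1,v\}$ and $\{u,v\}$, and \eqref{eq:tree} gives $1/2\le\hC\le\beta\le1$. The ratios in \eqref{eq:main} are integers and $C_{\rm cut}=1$, so $\beta=1$.

Let $Y_0=Y_{\Out(u)}$, and let $Y_1,Y_2$ be the symbols leaving $v$. Both $Y_0$ and $(Y_1,Y_2)$ determine $M_2$, and together they determine $M_3$. Security makes $M_3$ independent of $(Y_0,Y_1)$ and of $(Y_0,Y_2)$. Hence
\[2n\ge H(Y_1,Y_2)\ge I(Y_1,Y_2;Y_0)+H(Y_1|Y_0,Y_2)+H(Y_2|Y_0,Y_1)\ge3\ell,\]
so $\hC\le2/3$.
\end{example}

\section{Conclusion}\label{sec:concl}
Overlapping cuts give an upper bound for vector linear target and security functions that contains both bounds of \cite{XCG}. The bound equals the capacity for three-layer trees with arbitrary vector linear functions, for the sum on three-layer networks with protected group sums, and for the sum on arbitrary networks with one partial sum or two complementary partial sums protected.

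We have not determined the capacity in general. Example~\ref{ex:fail} shows that deeper trees call for bounds that use several wiretap sets together. Theorem~\ref{thm:gap} shows that a full solution for the source-secure sum must use nonlinear codes. We have also made no attempt to minimize the block length of our codes.

\end{document}
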